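# A Lattice Characterization of the Convex, Shift-Invariant Constraints That Can Be Imposed on the Q-Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the optimal Q-factors of a discounted Markov decision problem are known to have a structural property, one can force the iterates of the Q-learning algorithm to have it as well. Kunnumkal and Topaloglu prove convergence when the property is monotonicity, and they ask about other properties, convexity in particular. We answer this question for every property described by a closed convex set that is invariant under the addition of constants. Some projection onto the set makes Q-learning converge on all finite problems with the property, under all sampling schemes that meet the usual step size conditions, if and only if the set is a lattice in the componentwise order.

If the set is not a lattice, then a single problem, with a discount factor close enough to one, defeats every projection. It also defeats every deterministic rule that computes each constrained vector in the same way from that vector's own update history. The failure occurs under cyclic sampling from a suitable starting point. In this sense, convexity can be imposed in any dimension, whereas submodularity, supermodularity, L♮-convexity and separability cannot be imposed in two or more dimensions. For convexity, the greatest convex minorant works, while the Euclidean and max-norm projections fail on a three-state problem even under uniform sampling.

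---

The value functions of operations research models are seldom arbitrary. They are monotone in queueing and replacement models, convex in inventory models, and often submodular or supermodular when several resources interact. Such properties can usually be derived without knowing the transition probabilities, so a model free method has access to them. A simple way to use one is to restore it after every update. The restored estimates then enter the targets of later updates, and it is no longer clear that the method converges.

In this paper, we determine when it does. We consider any property whose vectors form a closed convex set that is unchanged by adding a constant to all components. The second requirement is natural, since adding a constant to all costs shifts the Q-factors without affecting any decision. What matters is whether any two vectors with the property have a least upper bound and a greatest lower bound *among the vectors with the property*. Convex functions pass this test, although the minimum of two convex functions need not be convex. Submodular functions do not pass it.

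Two papers are especially close to ours. The first is Kunnumkal and Topaloglu [2009], who add a max-norm projection onto the increasing vectors to the Q-learning algorithm of Watkins and Dayan [1992]. Their proof extends the comparison argument of Tsitsiklis [1994] and rests on the fact that their projection preserves order. We borrow from them both the use of order preservation and the comparison with an unprojected sequence. Their estimates follow a closed form expression for one projection. We instead keep the unprojected sequence inside the constraint set, where no projection can move it, so we need no such expression. We also show that an order preserving projection must exist if any projection is to work.

The second paper is Akian, Gaubert, and Vannucci [2021]. In a study of zero-sum games, they show that the closed, shift-invariant lattices are exactly the ranges of the order preserving retractions that commute with constants. We use this geometric fact and include a short proof. Our contribution is to show that the same class of sets governs the convergence of a noisy, asynchronous learning algorithm.

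Other convergence results treat particular properties. Kunnumkal and Topaloglu [2008] use Euclidean projections for monotonicity, and Jiang and Powell [2015] handle monotonicity over a partial order in finite horizon problems. Powell, Ruszczynski, and Topaloglu [2004] and Nascimento and Powell [2009] maintain one-dimensional concavity by working with sampled slopes, for which the constraint is again monotonicity.

On the negative side, Baird [1995] and Tsitsiklis and Van Roy [1996] give divergence examples for specific linear methods, and Mehta and Meyn [2026] is a recent study of the limits of linear Q-learning. Gordon [1995] shows that averaging approximators are stable, and that a fitting map which expands max-norm distances can be defeated by a problem built for that map. These results leave room for a better method on the same set, possibly one with memory. Our counterexample depends only on the set and the discount factor. It uses the principle that identical procedures with identical inputs cannot break symmetry, which is familiar in distributed computing from Angluin [1980].

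Our contributions are the following. 1) We prove the almost sure convergence of projected stochastic approximation and projected Q-learning on every closed, convex, shift-invariant lattice. 2) For every other closed, convex, shift-invariant set, we construct one problem on which no projection, and no deterministic blockwise rule with memory, has the same guarantee. 3) We classify the standard properties of value functions, and we show that convexity calls for a projection other than the two that have been used for monotonicity. Our results concern convergence, and we make no claim about its speed.

Section 1 analyzes the stochastic approximation method. Section 2 states and proves the characterization for Q-learning. Section 3 applies it to specific properties.

## 1 The Stochastic Approximation Method on a Lattice

Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the max norm. Inequalities, the maximum $\vee$ and the minimum $\wedge$ are componentwise. The restriction of a vector $v$ to a set $I$ of components is $v_I$. The abbreviation w.p.1 means with probability one.

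A *structure* is a nonempty closed convex set $\mathcal K\subset\Re^n$ such that $v+ce\in\mathcal K$ for all $v\in\mathcal K$ and $c\in\Re$. It is a *lattice* if any two of its elements have a least upper bound and a greatest lower bound in the ordered set $(\mathcal K,\le)$. These bounds need not be the componentwise maximum and minimum.

A *projection* is a Borel map $\Pi:\Re^n\to\mathcal K$ that fixes every point of $\mathcal K$. It need not select a nearest point. It is *order preserving* if $z\le z'$ implies $\Pi z\le\Pi z'$.

**Algorithm 1**

(1) Start with $k=1$ and a vector $v_1\in\mathcal K$.

(2) Select a component $J_k$ and a step size $\alpha_k$, observe a scalar target $\eta_k$, and let
$$z_k(j)=v_k(j)+\alpha_k\mathbf 1(j=J_k)\,[\eta_k-v_k(j)],\qquad j=1,\dots,n.$$

(3) Let $v_{k+1}=\Pi z_k$, and repeat from Step 2 with $k+1$ in place of $k$.

Let $\mathcal F_k$ be the history just before $\eta_k$ is observed, including $J_k$ and $\alpha_k$. We impose two conditions.

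(A1) We have $\eta_k=\bar\eta_k+\omega_k$, where $\bar\eta_k$ is $\mathcal F_k$-measurable, $\mathbb E\{\omega_k\mid\mathcal F_k\}=0$, and $\mathbb E\{\omega_k^2\mid\mathcal F_k\}$ is bounded by a constant.

(A2) W.p.1, we have $\alpha_k\in[0,1]$, $\sum_k\alpha_k^2<\infty$, and $\sum_k\alpha_k\mathbf 1(j=J_k)=\infty$ for every $j$.

Structures with empty interior need one more notion. We call $I\subset\{1,\dots,n\}$ a set of *anchors* if $\mathcal K_I=\{v_I:v\in\mathcal K\}$ has nonempty interior in $\Re^I$ and
$$v,v'\in\mathcal K,\quad v_I\le v'_I\quad\Longrightarrow\quad v\le v'.\tag{1}$$
A projection is *regular* if it is order preserving and $\Pi z$ depends only on $z_I$ for some set $I$ of anchors. If $\mathcal K$ has nonempty interior, then $I=\{1,\dots,n\}$ is a set of anchors, so every order preserving projection is regular.

**Proposition 1** *For a structure $\mathcal K$, the following are equivalent.*

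(a) *$\mathcal K$ is a lattice.*

(b) *If $f_1,f_2,f_3,f_4\in\mathcal K$ and $f_1\vee f_2\le f_3\wedge f_4$, then some $v\in\mathcal K$ satisfies $f_1\vee f_2\le v\le f_3\wedge f_4$.*

(c) *There is an order preserving projection onto $\mathcal K$.*

(d) *There is a regular projection onto $\mathcal K$.*

**Proof** The projection in (c) maps $z$ to the least upper bound of the elements of $\mathcal K$ below $z$, as in Akian et al. [2021]. The anchors come from the subspace parallel to $\mathcal K$; for subspaces, they appear in Abramovich, Aliprantis, and Polyrakis [1994]. Appendix A contains a full argument. □

The next result says that the iterates eventually respect every bound in $\mathcal K$ that the mean targets respect. We state it in this form because the mean targets of Q-learning change over time.

**Proposition 2** *Suppose that $\Pi$ is regular and that (A1) and (A2) hold. Then, w.p.1, the following statements hold simultaneously for all $y\in\mathcal K$.*

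(1) *If $\bar\eta_k\le y(J_k)$ for all large $k$ with $\alpha_k>0$, then $\limsup_k v_k\le y$.*

(2) *If $\bar\eta_k\ge y(J_k)$ for all large $k$ with $\alpha_k>0$, then $\liminf_k v_k\ge y$.*

In particular, Algorithm 1 consistently estimates a mean vector that lies in $\mathcal K$. Order preservation alone would not be enough. For $\mathcal K=\{v\in\Re^2:v(1)=v(2)\}$, the projection $\Pi z=\min\{z(1),z(2)\}\,e$ preserves order, but its iterates can never increase.

### 1.1 A Preliminary Result

We collect some standard facts about averaged noise.

**Lemma 3** *Let $\gamma_k\in[0,1]$ and $w_{k+1}=(1-\gamma_k)w_k+\xi_k$ for $k\ge m$.*

(1) *If $w_m=0$, then $|w_k|\le\max_{m\le l<k}|\xi_l+\dots+\xi_{k-1}|$ for all $k>m$.*

(2) *If $\sum_k\xi_k$ converges and $\sum_k\gamma_k=\infty$, then $w_k\to0$.*

(3) *If $w_m=0$ and the $\xi_k$ are martingale differences, then $\mathbb P\{\sup_k|w_k|>2\epsilon\}\le\epsilon^{-2}\sum_k\mathbb E\{\xi_k^2\}$ for every $\epsilon>0$.*

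**Proof** If $w_m=0$, then $w_k=\sum_{i=m}^{k-1}c_i\xi_i$, where $c_i=\prod_{l=i+1}^{k-1}(1-\gamma_l)$ is nondecreasing in $i$ and $c_{k-1}=1$. Setting $c_{m-1}=0$, we get
$$w_k=\sum_{l=m}^{k-1}(c_l-c_{l-1})(\xi_l+\dots+\xi_{k-1}).$$
This is a convex combination, which proves Part 1.

For Part 2, restart the recursion at a late index. The contribution of the value at that index tends to zero, and Part 1 makes the remainder uniformly small. Part 3 follows from Part 1 and Kolmogorov's inequality for martingales. □

### 1.2 Convergence Proof for Algorithm 1

We prove Part 1 of Proposition 2. Part 2 follows by changing signs.

Let $\gamma_k(j)=\alpha_k\mathbf 1(j=J_k)$. Each martingale $\sum_k\gamma_k(j)\omega_k$ has summable conditional variances, so it converges w.p.1. Fix a sample path on which these series converge and (A2) holds. The rest of the argument is deterministic.

Let $y$ satisfy the hypothesis and let $\epsilon>0$. The interior of the convex set $\mathcal K_I$ is dense in $\mathcal K_I$ and is invariant under adding constants. Hence there are $y'\in\Re^I$ and $r\in(0,\epsilon]$ such that $y_I\le y'\le y_I+\epsilon e$ and
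$$y'+ce+w\in\mathcal K_I\qquad\text{for all }c\in\Re,\ \|w\|\le2r.\tag{2}$$
Choose $m_0$ so that the hypothesis holds from iteration $m_0$ onward and
$$\Big|\sum_{i=l}^{k}\gamma_i(j)\omega_i\Big|\le r/4\qquad\text{for all }j\text{ and }k\ge l\ge m_0.$$

We claim that if $m\ge m_0$, $h\ge r$ and $(v_m)_I\le y'+he$, then
$$(v_k)_I\le y'+(h-r/2)\,e\qquad\text{for all large }k.\tag{3}$$
To see this, define an unprojected sequence in $\Re^I$ by $u_m=y'+he$ and
$$u_{k+1}(j)=[1-\gamma_k(j)]\,u_k(j)+\gamma_k(j)\,[y'(j)+h-r+\omega_k].$$
By Lemma 3,
$$u_k(j)=y'(j)+h-r+r\prod_{l=m}^{k-1}[1-\gamma_l(j)]+w_k(j),\qquad|w_k(j)|\le r/4.\tag{4}$$
It follows from (2) that each $u_k$ is the restriction of a vector $\hat u_k\in\mathcal K$.

We show by induction that $(v_k)_I\le u_k$ for $k\ge m$. This holds at $k=m$. If it holds at $k$, then $(z_k)_I\le u_{k+1}$, because $y_I\le y'+(h-r)e$. Replace the components of $z_k$ outside $I$ with those of $\hat u_{k+1}$. This leaves $\Pi z_k$ unchanged and produces a vector below $\hat u_{k+1}$. Therefore $v_{k+1}\le\Pi\hat u_{k+1}=\hat u_{k+1}$, which completes the induction. The products in (4) are eventually at most $1/4$, and (3) follows.

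Starting from a large $h$ and applying the claim finitely many times, we obtain $(v_k)_I\le y'+re\le y_I+2\epsilon e$ for all large $k$. By (1), this gives $v_k\le y+2\epsilon e$. Since $\epsilon$ is arbitrary, the proposition is proved.

## 2 The Characterization for the Q-Learning Algorithm

Consider a Markov decision problem with finitely many states, a finite action set at each state, and a discount factor $\lambda\in[0,1)$. A state-action pair $x$ leads to state $s$ with probability $p(s\mid x)$, at cost $g(x,s)$. For a vector $Q$ indexed by pairs, let
$$V_Q(s)=\min_aQ(s,a),\qquad[\Gamma Q](x)=\sum_sp(s\mid x)\,\{g(x,s)+\lambda V_Q(s)\}.$$
The operator $\Gamma$ is a max-norm contraction with factor $\lambda$. Its fixed point $\tilde Q$ is the vector of optimal Q-factors.

We are given disjoint lists of $n$ pairs, called *blocks*, and we write $Q^B\in\Re^n$ for the part of $Q$ in block $B$. The problem *has structure* $\mathcal K$ if $\tilde Q^B\in\mathcal K$ for every block. Pairs that belong to no block are unconstrained. In Kunnumkal and Topaloglu [2009], a block consists of all states under one action. In their two-product example, it is obtained by fixing the action and the number of products of the second type.

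### 2.1 Projected Q-Learning and the Main Result

**Algorithm 2**

(1) Start with $k=1$ and a vector $Q_1$ that satisfies $Q_1^B\in\mathcal K$ for every block.

(2) Select a pair $X_k$ and a step size $\alpha_k$, observe a successor state $S_k$, and form the target $\eta_k=g(X_k,S_k)+\lambda V_{Q_k}(S_k)$.

(3) Let $R_k(x)=Q_k(x)+\alpha_k\mathbf 1(x=X_k)\,[\eta_k-Q_k(x)]$ for every pair $x$.

(4) If $X_k$ belongs to a block $B$, let $Q_{k+1}^B=\Pi R_k^B$. Take all remaining components of $Q_{k+1}$ from $R_k$.

(5) Repeat from Step 2 with $k+1$ in place of $k$.

The sampling conditions are the usual ones.

(B1) Given the history, including $X_k$ and $\alpha_k$, the state $S_k$ has distribution $p(\cdot\mid X_k)$.

(B2) W.p.1, we have $\alpha_k\in(0,1]$, $\sum_k\alpha_k^2<\infty$, and $\sum_k\alpha_k\mathbf 1(x=X_k)=\infty$ for every pair $x$.

We also allow Step 4 to be replaced by something much more general. A *rule* is a deterministic map, the same for all blocks, that returns the new vector $Q_{k+1}^B\in\mathcal K$. Its inputs are the initial vector $Q_1^B$ and the positions, step sizes and targets of all updates made in $B$ so far.

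Every projection is a rule. So are repairs that depend on the updated component, constrained regressions on all past targets, and the usual gradient updates for a linear architecture. A rule sees costs and successor states only through the targets. Some such restriction is necessary, since a procedure that sees everything could run ordinary Q-learning on the side and merely report a projection of it.

A rule is *safe* if $Q_k\to\tilde Q$ w.p.1 for every problem with structure $\mathcal K$, every initial vector allowed in Step 1, and every sampling scheme that satisfies (B1) and (B2).

**Theorem 4** *For a structure $\mathcal K$, the following are equivalent.*

(a) *$\mathcal K$ is a lattice.*

(b) *Some projection onto $\mathcal K$ is safe.*

(c) *Some rule with values in $\mathcal K$ is safe.*

*Moreover, every regular projection is safe.*

Section 2.2 proves the last statement. Together with Proposition 1, it shows that (a) implies (b), and clearly (b) implies (c). Sections 2.3 and 2.4 show that (c) implies (a).

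### 2.2 Convergence Proof for Algorithm 2

Let $\Pi$ be regular, and define
$$G=\max_{x,s}|g(x,s)+\lambda V_{\tilde Q}(s)-\tilde Q(x)|,\qquad D_0=\max\Big\{\|Q_1-\tilde Q\|,\ \frac{G}{1-\lambda}\Big\}.$$
If $\|Q_k-\tilde Q\|\le D_0$, then $|\eta_k-\tilde Q(X_k)|\le G+\lambda D_0\le D_0$, so $\|R_k-\tilde Q\|\le D_0$. The projection preserves order and fixes the vectors $\tilde Q^B\pm D_0e$. Hence $\|Q_{k+1}-\tilde Q\|\le D_0$, and the iterates and targets are bounded.

Each block $B$ now evolves according to Algorithm 1, with step size $\alpha_k\mathbf 1(X_k\in B)$ and mean target $\bar\eta_k=[\Gamma Q_k](X_k)$. Conditions (A1) and (A2) hold. An unconstrained pair is the special case $n=1$, $\mathcal K=\Re$.

Fix a sample path on which Proposition 2 applies to all of these recursions. Let $D=\limsup_k\|Q_k-\tilde Q\|$, which is finite. For any $D'>D$, the contraction property gives $|\bar\eta_k-\tilde Q(X_k)|\le\lambda D'$ for all large $k$. Applying Proposition 2 with $y=\tilde Q^B\pm\lambda D'e$, and likewise for each unconstrained pair, we get $D\le\lambda D'$. Letting $D'$ decrease to $D$ gives $D=0$.

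### 2.3 A Problem That Defeats Every Rule

Suppose that $\mathcal K$ is not a lattice, and let $\mathcal X=\{1,2,3,4\}\times\{1,\dots,n\}$. We first turn this assumption into a linear inequality.

**Lemma 5** *There exist $y_1,\dots,y_4\in\mathcal K$, $z\in\Re^n$, scalars $M,\delta>0$, and probability distributions $\mu^+,\mu^-$ on $\mathcal X$ such that $0\le z-y_i\le Me$ for all $i$ and*
$$\sum_{(i,j)\in\mathcal X}[\mu^+(i,j)-\mu^-(i,j)]\,[v(j)-y_i(j)]\ \ge\ M+\delta\qquad\text{for all }v\in\mathcal K.\tag{5}$$

**Proof** By Proposition 1, there are $f_1,\dots,f_4\in\mathcal K$ such that the box $\{w:f_1\vee f_2\le w\le f_3\wedge f_4\}$ is nonempty and disjoint from $\mathcal K$. Strict separation gives $c\ne0$ and $\delta>0$ with $c\cdot v\ge c\cdot w+\delta$ for all $v\in\mathcal K$ and all $w$ in the box.

Since $\mathcal K$ contains lines in the direction $e$, we have $c\cdot e=0$. After rescaling $c$ and $\delta$, the positive and negative parts $c^+$ and $c^-$ are probability vectors. Maximizing over the box gives
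$$c\cdot v\ \ge\ c^+\cdot(f_3\wedge f_4)-c^-\cdot(f_1\vee f_2)+\delta\qquad\text{for all }v\in\mathcal K.\tag{6}$$

Let $M=\|(f_3\vee f_4)-(f_1\wedge f_2)\|$. This is positive, since otherwise $f_1$ would lie in the box. Set
$$z=f_1\vee f_2,\qquad y_1=f_1,\quad y_2=f_2,\quad y_3=f_3-Me,\quad y_4=f_4-Me.$$
Then $0\le z-y_i\le Me$ for all $i$.

For each $j$, let $\mu^+$ place mass $c^+(j)$ on a pair $(i,j)$ for which $i\in\{3,4\}$ minimizes $f_i(j)$. Let $\mu^-$ place mass $c^-(j)$ on a pair $(i,j)$ for which $i\in\{1,2\}$ maximizes $f_i(j)$. The left side of (5) then equals
$$c\cdot v-c^+\cdot(f_3\wedge f_4)+M+c^-\cdot(f_1\vee f_2),$$
and (6) gives the result. □

Fix any discount factor with $M/(M+\delta)<\lambda^2<1$, and let $\Delta=M/\lambda$. Then
$$\lambda(M+\delta)>\Delta.\tag{7}$$
We define a problem $\mathcal M$ whose states are the elements of $\mathcal X$ and two further states $s^-$ and $s^+$.

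- State $(i,j)$ has one action. With probability $\theta_{ij}=[z(j)-y_i(j)]/M$, it leads to $s^+$ at cost $z(j)-M$. Otherwise it leads to $s^-$ at cost $z(j)$.
- State $s^-$ has one action for each $(i,j)\in\mathcal X$. This action leads to $(i,j)$ at cost $-\lambda y_i(j)$.
- State $s^+$ has the same actions as $s^-$, with their costs increased by $\Delta$. It also has an action $0$, which leads to a state $(i,j)$ drawn from $\mu^+$, at cost $-\lambda y_i(j)$.

Block $B_i$ consists of the states $(i,1),\dots,(i,n)$ with their single action. The expected cost at $(i,j)$ is $y_i(j)$. Substitution into the optimality equation shows that
$$\tilde Q^{B_i}=y_i,\qquad\tilde Q(s^-,x)=0,\qquad\tilde Q(s^+,x)=\Delta,\qquad\tilde Q(s^+,0)=0$$
for all $i$ and all $x\in\mathcal X$. Thus $\mathcal M$ has structure $\mathcal K$.

The problem works as follows. While the four blocks carry a common estimate in $\mathcal K$, inequality (5) makes the optimal action $0$ look too expensive. While that action looks too expensive, the four blocks receive identical targets, so their estimates stay equal. Ordinary Q-learning escapes because its estimates may leave $\mathcal K$.

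We sample in *sweeps*. Fix $\gamma_t\in(0,1)$ with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, such as $\gamma_t=1/(t+1)$. Sweep $t$ first updates each block in the order $j=1,\dots,n$, and then updates the pairs at $s^-$ and $s^+$. All of these updates use step size $\gamma_t$. To *split* an update means to replace it by $r_t$ updates of the same pair with step size $\beta_t$, where $(1-\beta_t)^{r_t}=1-\gamma_t$. Splitting preserves (B2), because
$$\beta_t\le\gamma_t\le r_t\beta_t\le|\log(1-\gamma_t)|.\tag{8}$$

**Proposition 6** *Suppose that the structure $\mathcal K$ is not a lattice. For every rule and every $\epsilon>0$, there are an initial vector and a deterministic splitting of the updates of $(s^+,0)$ such that, on the problem $\mathcal M$,*
$$\mathbb P\{\|Q_k-\tilde Q\|\ge M/2\text{ at the end of every sweep}\}\ge1-\epsilon.$$
*If the rule has bounded range, then no splitting is needed.*

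### 2.4 Proof of Nonconvergence

Start all four blocks from the same vector in $\mathcal K$. For $x\in\mathcal X$, let $Q_1(s^-,x)=0$ and $Q_1(s^+,x)=\Delta$. Let $Q_1(s^+,0)=U_0$, where $U_0\ge\lambda(M+\delta)$ is chosen below.

We first consider a *reference run*, in which action $0$ is left out of the minimum that defines $V_Q(s^+)$. After every sweep of this run, $Q(s^+,x)=Q(s^-,x)+\Delta$ for all $x\in\mathcal X$. Hence $V_Q(s^+)=V_Q(s^-)+\Delta$ whenever a block is updated. The two possible targets at $(i,j)$ then coincide:
$$z(j)-M+\lambda V_Q(s^+)=z(j)+\lambda V_Q(s^-).$$
This value depends neither on $i$ nor on the sampled successor.

The rule therefore receives the same inputs in all four blocks. At the end of sweep $t$, the blocks carry a common deterministic vector $v_t\in\mathcal K$. The estimates $L_t$ at $s^-$ are also deterministic. They satisfy $L_0=0$ and
$$L_t(i,j)=(1-\gamma_t)L_{t-1}(i,j)+\gamma_t\lambda\,[v_t(j)-y_i(j)].\tag{9}$$
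Neither $v_t$ nor $L_t$ depends on $U_0$ or on the splitting.

Let $U_t$ be the estimate for $(s^+,0)$ at the end of sweep $t$ of the reference run. Then
$$U_t=(1-\gamma_t)U_{t-1}+\gamma_t\lambda\sum_{i,j}\mu^+(i,j)\,[v_t(j)-y_i(j)]+\xi_t,\tag{10}$$
where the $\xi_t$ are independent, have mean zero, and do not depend on $U_0$.

Put $\sigma_t=\max_i\|v_t-y_i\|$. The $r_t$ samples of sweep $t$ have weights that sum to $\gamma_t$ and are each at most $\beta_t$. Thus $\mathbb E\{\xi_t^2\}\le\gamma_t\beta_t\sigma_t^2$. If $\sigma_t$ is bounded, take $r_t=1$. Otherwise, take $r_t$ so large that $\beta_t\sigma_t^2\le\gamma_t$. In both cases the variances are summable, so $\sum_t\xi_t$ converges w.p.1. By Lemma 3, the sequence defined by $W_0=0$ and $W_t=(1-\gamma_t)W_{t-1}+\xi_t$ tends to zero w.p.1.

Average (9) with respect to $\mu^-$, subtract the result from (10), and apply (5). Induction on $t$ gives
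$$U_t-\sum_x\mu^-(x)L_t(x)\ \ge\ \lambda(M+\delta)+W_t+[U_0-\lambda(M+\delta)]\prod_{l=1}^t(1-\gamma_l).\tag{11}$$
By (7), w.p.1 the sum of the first two terms on the right exceeds $\Delta$ for all but finitely many $t$. The products are positive, so a large enough $U_0$ takes care of the remaining $t$. Consequently, the probability of the event
$$U_t\ge\Delta+\min_xL_t(x)\qquad\text{for all }t\ge0\tag{12}$$
tends to one as $U_0\to\infty$. Choose $U_0$ so that this probability is at least $1-\epsilon$.

Drive the actual run with the same samples as the reference run. On the event (12), action $0$ does not lower $V_Q(s^+)$ at any block update. By induction over sweeps, the two runs coincide. Finally, (5) implies $2\sigma_t\ge M+\delta$ for every $t$. This proves Proposition 6 and completes the proof of Theorem 4.

### 2.5 Uniform Sampling and Fully Constrained Problems

The preceding proof uses sweeps and two unconstrained states. The next result removes each of these features for narrower classes of rules.

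**Proposition 7** *Suppose that the structure $\mathcal K$ is not a lattice.*

(1) *Consider either of the following rules:*

- *the Euclidean projection onto a nonempty set $\mathcal K\cap[-C,C]^n$;*
- *the rule $Q_k^B=F(w_k^B)$, where $w_k^B$ is a table updated with the targets of block $B$ without projection, and $F:\Re^n\to\mathcal K$ is continuous and bounded.*

*Sample the pairs of $\mathcal M$ independently and uniformly, with deterministic step sizes. From a suitable starting point, the probability that $\|Q_k-\tilde Q\|\ge M/2$ for all $k$ tends to one as $\sum_k\alpha_k^2\to0$.*

(2) *If $\mathcal K$ has nonempty interior, then there is a problem with structure $\mathcal K$, with $6n$ states and a common action set, in which every pair belongs to a block and the following holds. For every projection, there are an initial vector and a deterministic scheme satisfying (B2) under which convergence fails with probability as close to one as desired.*

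**Proof** For Part 1, we show that the four blocks stay close to one another. For Part 2, we replace $s^-$ and $s^+$ by blocks whose estimates never leave $\mathcal K$. Appendix B gives both arguments. □

The step sizes $\alpha_k=1/(k+k_0)$ with large $k_0$ meet the requirement in Part 1.

## 3 Applications to Specific Structural Properties

In this section, the components of a block are indexed by a grid $\{0,\dots,m\}^d$ with $m\ge1$, unless stated otherwise. A vector is *convex* if it is the restriction of a finite convex function on $\Re^d$. It is *separable* if it is a sum of functions of single coordinates.

### 3.1 Convexity

**Corollary 8** *Let $\mathcal K\ne\emptyset$ be defined by any family of inequalities of the form*
$$v(j)\le b+\sum_i\pi(i)\,v(i),\tag{13}$$
*where $b$ is a scalar and $\pi$ is a probability vector. Then $\mathcal K$ has a safe projection. If $\mathcal K$ has nonempty interior, then the map that sends $z$ to the greatest element of $\mathcal K$ below $z$ is safe.*

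**Proof** The set $\mathcal K$ is a structure and is closed under $\vee$. The set $\{v\in\mathcal K:v\le z\}$ is nonempty, closed, bounded above and closed under $\vee$, so it contains its supremum. This supremum defines an order preserving projection, which commutes with constants and is therefore continuous. Proposition 1 and Theorem 4 apply. □

Convexity is described by the inequalities (13) in which $b=0$ and $\pi$ has mean $j$. The vector $v(j)=\|j\|_2^2$ is an interior point, since it exceeds its tangent plane at any grid point by at least one at all other grid points. Thus **Q-learning with the greatest convex minorant converges w.p.1 under (B1) and (B2), in every dimension, whenever the optimal Q-factors are convex.**

Monotonicity over a partial order, bounds on differences, and the $K$-convexity of Scarf [1960] also have the form (13). These properties can be imposed together in any consistent combination. Changing signs gives the corresponding statements for concavity.

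The choice of projection matters. The two projections that work for monotonicity both fail for convexity.

**Proposition 9** *There is a deterministic problem with three states, two actions, $\lambda=0.9$ and convex optimal Q-factors with the following property. Apply Algorithm 2 with one block for each action, using either the Euclidean or the max-norm nearest point projection onto the convex vectors. Sample pairs independently and uniformly, with deterministic step sizes. From a suitable starting point, the probability that the greedy policy is suboptimal at every iteration tends to one as $\sum_k\alpha_k^2\to0$.*

**Proof** The states are $0,1,2$. Action $a$ is free. It leads from state $0$ to state $0$, and from states $1$ and $2$ to state $2$. Action $b$ leads from state $j$ to state $0$ at cost $j/2$. The optimal Q-factors are $(0,0,0)$ for $a$ and $(0,\tfrac12,1)$ for $b$.

The convex vectors form the half-space $v(0)-2v(1)+v(2)\ge0$. For a point outside this half-space, the nearest point is unique in both norms. It is reached by moving to the boundary in the direction $(1,-c,1)$, where $c=2$ for the Euclidean norm and $c=1$ for the max norm.

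Start the estimates for $b$ at their optimal values, and start the estimates $v_k$ for $a$ at $v_1=(2,2,2)$. We claim that the estimates for $b$ never change and that
$$v_k\in[0,4]\times[0,2]\times[0,4].$$
If this holds at iteration $k$, then $V_{Q_k}(0)=0$, so the targets for $b$ are exact. The targets for $a$ are $(0,m_k,m_k)$, where $m_k=\lambda\min\{v_k(2),1\}$. An update therefore preserves the bounds. A nontrivial projection raises the outer components and lowers the middle one until $v(0)+v(2)=2v(1)$, which also preserves the bounds. The claim follows by induction.

Consider the linear function
$$\phi(v)=v(2)-\frac{v(0)-2v(1)+v(2)}{2+2c}.$$
It vanishes on $(1,-c,1)$, so the projection does not change it. It satisfies $\phi(v)\le v(2)$ for convex $v$. Moreover, $\phi(v_1)=2$ and $\kappa=\phi(0,1,1)\ge7/6$. Under uniform sampling,
$$\phi(v_{k+1})=\Big(1-\frac{\alpha_k}{6}\Big)\phi(v_k)+\frac{\alpha_k}{6}\,\kappa m_k+\xi_k,$$
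where the $\xi_k$ are martingale differences bounded by a constant times $\alpha_k$.

Let $w_1=0$ and $w_{k+1}=(1-\alpha_k/6)w_k+\xi_k$. By Lemma 3, the event $\sup_k|w_k|\le0.04$ has probability tending to one. The difference $\phi(v_k)-w_k$ is a convex combination of $2$ and $\kappa m_1,\dots,\kappa m_{k-1}$. Whenever $\phi(v_l)\ge1$, we have $\kappa m_l=\kappa\lambda\ge1.05$. On this event, induction gives $v_k(2)\ge\phi(v_k)\ge1.01$ for all $k$. The greedy policy then always chooses $b$ in state $2$ and pays $1$, although the optimal cost is $0$. □

Since the iterates stay in $[0,4]^3$, adding the bounds $[-C,C]$ with $C\ge4$ to the constraint set does not change this example.

### 3.2 Submodularity, Separability and Basis Functions

The next result shows that monotonicity and convexity have a special place among the properties that can be imposed.

**Corollary 10** *Suppose that a structure $\mathcal K$ on the grid admits a safe rule.*

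(1) *If $\mathcal K$ contains all separable vectors, then it contains all vectors.*

(2) *If $\mathcal K$ contains all separable convex vectors, then it contains all convex vectors.*

(3) *If $\mathcal K$ contains all separable increasing vectors, then it contains all increasing vectors.*

**Proof** By Theorem 4 and Proposition 1, there is an order preserving projection $\Pi$. Let $z$ be a vector. Suppose that for every grid point $j$ there are $f,f'\in\mathcal K$ with $f\le z\le f'$ and $f(j)=f'(j)$. Then $f\le\Pi z\le f'$, so $\Pi z$ and $z$ agree at $j$. Hence $z\in\mathcal K$.

It remains to find such bounds. Let $c=2\|z\|$. For Part 1, use the functions $i\mapsto z(j)\pm c\|i-j\|_1$. For Part 2, use the same upper bound, and use a supporting affine function at $j$ as the lower bound. For Part 3, use
$$f(i)=z(j)-c\sum_{r=1}^d(j_r-i_r)^+,\qquad f'(i)=z(j)+c\sum_{r=1}^d(i_r-j_r)^+.\qquad\square$$

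Let $d\ge2$. Part 1 shows that separability, submodularity and supermodularity admit no safe rule. It also shows that weakening these properties does not help, since no proper structure containing one of them admits a safe rule.

Part 2 excludes separable convexity and L♮-convexity. Both classes contain the separable convex vectors and consist of submodular vectors; see Murota [2003]. Both therefore omit the convex vector $(j_1+j_2)^2$. Part 3 excludes monotonicity combined with submodularity, which omits $j_1j_2$. It also excludes monotonicity combined with supermodularity, which omits $\max\{j_1,j_2\}$.

The failure does not require an extreme discount factor. Consider submodularity on $\{0,1\}^2$, with components in the order $00,01,10,11$. In Lemma 5, we can take the separable vectors
$$f_1=(1,0,0,-1),\quad f_2=(-1,0,0,1),\quad f_3=(1,0,2,1),\quad f_4=(1,2,0,1).$$
The box is the single point $(1,0,0,1)$, and $c=(-1,1,1,-1)/2$ gives $M=2$ and $\delta=1$. Thus, for each $\lambda>\sqrt{2/3}\approx0.817$, one problem with 18 states defeats every rule.

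Finally, we consider linear architectures on an arbitrary finite set of components.

**Corollary 11** *A subspace $\mathcal K\subset\Re^n$ that contains $e$ admits a safe rule if and only if it has the following form. The values on some set $I$ of components are arbitrary, and every other component is a fixed convex combination of them.*

**Proof** A safe rule yields a set $I$ of anchors. The subspace $\mathcal K_I$ has nonempty interior, so it equals $\Re^I$. By (1), the map from $v_I$ to $v$ is well defined, linear and order preserving. It sends the vector of ones to $e$, so its coefficients are convex weights. Conversely, interpolation from $z_I$ with convex weights is a regular projection. □

The stability of such interpolation schemes is known from Gordon [1995] and Tsitsiklis and Van Roy [1996]. Corollary 11 shows that no other subspace containing the constants admits a safe rule.

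## 4 Conclusions

Among closed, convex, shift-invariant constraints, the lattices are exactly those that can be imposed on Q-learning while keeping its usual convergence guarantee. The order preserving projections that earlier work used as a proof device exist whenever any safe rule does. Convexity qualifies, through the greatest convex minorant. Submodularity, supermodularity, L♮-convexity and separability do not qualify in two or more dimensions.

Several questions remain. Our impossibility result for arbitrary rules uses sweeps and equal starting vectors. Under uniform sampling, we prove failure only for the rules in Propositions 7 and 9, and we do not cover rules that randomize independently across blocks. The separation argument in Lemma 5 uses convexity of the constraint set, so nonconvex properties such as unimodality remain open. It would also be useful to know, for a given lattice, which safe rule converges fastest.

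## A Appendix: Proof of Proposition 1

If (a) holds, then the least upper bound of $f_1$ and $f_2$ gives (b). If (c) holds, then $\Pi(f\vee f')$ and $\Pi(f\wedge f')$ are the least upper and greatest lower bounds of $f,f'\in\mathcal K$, which gives (a). Clearly (d) implies (c). Two implications remain.

**From (b) to (c).** Let $\mathcal A,\mathcal B\subset\mathcal K$ be nonempty, with every element of $\mathcal A$ below every element of $\mathcal B$. We claim that some element of $\mathcal K$ lies between the two sets.

If $\mathcal A$ is finite and $\mathcal B$ has at most two elements, we use (b) repeatedly to replace two elements of $\mathcal A$ by one that lies between them and $\mathcal B$. If both sets are finite, we use the case just proved to reduce $\mathcal B$ in the same way. In general, the compact sets $\{v\in\mathcal K:f\le v\le f'\}$, for $f\in\mathcal A$ and $f'\in\mathcal B$, have the finite intersection property. This proves the claim.

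For $z\in\Re^n$, let $\mathcal A_z=\{f\in\mathcal K:f\le z\}$, and let $\mathcal B_z$ be the set of upper bounds of $\mathcal A_z$ in $\mathcal K$. Both sets are nonempty by shift invariance. An element between them is the least element of $\mathcal B_z$, and we call it $\Pi z$. This map fixes $\mathcal K$. It preserves order, because $\mathcal B_z$ shrinks as $z$ increases. It also commutes with adding constants, so it is max-norm nonexpansive and hence continuous.

**From (b) and (c) to (d).** Let $v^\circ$ be in the relative interior of $\mathcal K$, and let $v^\circ+\mathcal L$ be the affine hull of $\mathcal K$. The subspace $\mathcal L$ contains $e$. It also satisfies (b). Indeed, any four of its vectors can be scaled by a small positive number and translated by $v^\circ$ so that they lie in $\mathcal K$. Hence there is an order preserving projection $\Pi_{\mathcal L}$ onto $\mathcal L$.

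Choose a minimal set $I$ such that $v\in\mathcal L$ and $v_I\ge0$ imply $v\ge0$. This set is nonempty, and restriction to $I$ is injective on $\mathcal L$. We show that it is onto $\Re^I$.

For each $i\in I$, minimality provides a vector in $\mathcal L$ that is negative at $i$ and nonnegative on $I\setminus\{i\}$. After adding a constant and rescaling, we obtain $d_i\in\mathcal L$ with $d_i(i)=0$ and $d_i\ge1$ on $I\setminus\{i\}$. Given $z\in\Re^I$, define
$$f_i=z(i)\,e-2\|z\|\,d_i,\qquad f_i'=z(i)\,e+2\|z\|\,d_i.$$
For all $i,i'\in I$, we have $(f_i)_I\le z\le(f'_{i'})_I$, and hence $f_i\le f'_{i'}$. The vector $\Pi_{\mathcal L}(\bigvee_{i\in I}f_i)$ therefore lies between $f_i$ and $f_i'$ for every $i\in I$. Its restriction to $I$ is $z$.

Restriction to $I$ is thus an affine bijection from $v^\circ+\mathcal L$ onto $\Re^I$, with an order preserving inverse $E$. It follows that $I$ is a set of anchors, and that $z\mapsto\Pi(Ez_I)$ is a regular projection. □

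## B Appendix: Proof of Proposition 7

**Part 1.** Start as in Section 2.4, with $U_0=\lambda(M+\delta)$. For the Euclidean rule, take the common initial vector in $\mathcal K\cap[-C,C]^n$. For the second rule, use a common initial table $w_1$ and let $Q_1^B=F(w_1)$.

The block estimates are bounded. Hence so are the targets and estimates at $s^\pm$, and then also the targets and tables of the blocks. These bounds do not depend on the step sizes.

Let $N$ be the number of pairs and put $\gamma_k=\alpha_k/N$. Under uniform sampling, an unprojected update of a quantity $q_k$ attached to a pair $x$ has the form
$$q_{k+1}=(1-\gamma_k)\,q_k+\gamma_k[\Gamma Q_k](x)+\xi_k,\tag{14}$$
where $\xi_k$ is a martingale difference of size $O(\alpha_k)$. We call a sequence *negligible* on a range of iterations if the supremum of its norm over that range tends to zero in probability as $\sum_k\alpha_k^2\to0$. Let $T$ be the first $k$ for which $Q_k(s^+,0)<\min_{x\in\mathcal X}Q_k(s^+,x)$, with $T=\infty$ if there is none.

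By (14) and Lemma 3, the sequence $Q_k(s^+,x)-Q_k(s^-,x)-\Delta$ is negligible over all $k$, for each $x\in\mathcal X$. Therefore $V_{Q_k}(s^+)-V_{Q_k}(s^-)-\Delta$ is negligible for $k<T$. Since
$$[\Gamma Q_k](i,j)=z(j)+\lambda V_{Q_k}(s^-)+\lambda\theta_{ij}\,[V_{Q_k}(s^+)-V_{Q_k}(s^-)-\Delta],$$
the difference $b_k$ between the mean target vectors of any two blocks is negligible for $k<T$.

Let $D_k$ be the difference between the estimates of these two blocks. We show that $D_k$ is negligible for $k\le T$. For the second rule, (14) and Lemma 3 show that the difference between the tables is negligible, and $F$ is uniformly continuous on bounded sets. For the first rule, Euclidean nonexpansiveness gives
$$\|D_{k+1}\|_2^2\le(1-2\gamma_k)\|D_k\|_2^2+2\gamma_k\,D_k\cdot b_k+\xi_k'+O(\alpha_k^2),$$
where $\xi_k'$ is a martingale difference of size $O(\alpha_k)$. We have $D_1=0$, $D_k$ is bounded, and $2\gamma_k\le1$. Iterating the inequality and applying Lemma 3 gives the assertion.

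For $k\le T$, inequality (5) consequently holds up to a negligible error when $v(j)$ is replaced by $Q_k(i,j)$. Applying (14) at $s^+$ and $s^-$, as in the derivation of (11), we find that
$$Q_k(s^+,0)-\sum_x\mu^-(x)\,Q_k(s^-,x)\ge\lambda(M+\delta)$$
up to a negligible error for $k\le T$. On the same range, $Q_k(s^+,0)-\min_{x\in\mathcal X}Q_k(s^+,x)$ is then at least $\lambda(M+\delta)-\Delta$, again up to a negligible error.

By (7), this margin is positive, so $\mathbb P\{T<\infty\}\to0$. The approximate form of (5) then gives $2\|Q_k-\tilde Q\|\ge M$ for all $k$, with probability tending to one.

**Part 2.** Choose an interior point $v^\circ$ of $\mathcal K$ with $v^\circ(1)=0$. Choose $\rho\in(0,\lambda(M+\delta)-\Delta)$ such that
$$v^\circ+ce+w\in\mathcal K\qquad\text{for all }c\in\Re,\ \|w\|\le2\rho.\tag{15}$$
Replace each of $s^-$ and $s^+$ by $n$ copies. Add $v^\circ(j)$ to all costs incurred at copy $j$, and direct all incoming transitions to copy $1$. Duplicate actions until every state has the action set $\mathcal X\cup\{0\}$.

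There are now six groups of $n$ states, and each group forms a block under each action. The blocks at $s^\pm$ have optimal Q-factors $v^\circ$ or $v^\circ+\Delta e$, so the problem has structure $\mathcal K$.

Start all blocks of the original four groups from a common vector, and update them as before. Start each new block from $v^\circ+ce$, where $c$ is the corresponding initial value in Section 2.4 and $U_0=\lambda(M+\delta)$. In sweep $t$, give each new block $r_t$ passes through its $n$ components with step size $\beta_t$.

Consider the reference run, now also omitting the projection in the new blocks. Splitting an update with a deterministic target does not change its total effect. Hence $v_t$, $L_t$ and $\sigma_t$ are as in Section 2.4 and do not depend on the numbers $r_t$.

After subtracting $v^\circ$, each component of a new block is the sum of a deterministic term and a noise term. The deterministic terms of the $n$ components agree after every pass. During a pass of sweep $t$, they differ by at most $\beta_tC_t$, where $C_t$ depends only on the initial values and on $\sigma_1,\dots,\sigma_t$.

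The noise terms vanish except for action $0$ at $s^+$. There, each noise term follows a recursion of the kind in Lemma 3. By (8), the variances of its increments sum to at most
$$\sum_tr_t\beta_t^2\sigma_t^2\le\sum_t\beta_t\,\sigma_t^2\,|\log(1-\gamma_t)|.$$
By taking the $r_t$ large, we can ensure that $\beta_tC_t\le\rho$ for all $t$, and that all noise terms stay within $\rho$ with probability as close to one as desired.

On this event, (15) shows that the new blocks never leave $\mathcal K$, so the projection does not alter them. The right side of (11) is also at least $\lambda(M+\delta)-\rho>\Delta$, so (12) holds. The actual run therefore coincides with the reference run, and its error is at least $M/2$ after every sweep. □
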